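# THE EXACT THRESHOLD FOR QUANTIZED COMPONENT ANALYSIS WITH A SEPARATED BASIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixture of $n\ge2$ components with $M$ equally spaced levels takes at most $M^n$ values. Diamantaras, Papadimitriou and Goulianas showed how to decompose it when all $M^n$ values are observed and the basis satisfies a separation condition. Under the same condition, we prove that any set of more than $\lceil 3M^2/4\rceil M^{n-2}$ values determines the decomposition, up to the order, orientation and level shift of the components. This number is optimal for every separated basis. Above it, an algorithm that is nearly quadratic in the number of distinct observations finds a separated decomposition or shows that none exists. The result extends to outliers, and its uniqueness part extends to small noise. For rationally independent basis vectors we also treat any observed fraction $\delta$ of the values: a second decomposition can replace only $O(\delta^{-2})$ basis vectors, and we find the best leading constant.

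**Index Terms:** quantized components, matrix factorization, identifiability, missing data, blind source separation

## 1. INTRODUCTION

Many measurements are sums of a few effects, each of which has only a few possible sizes. A receiver that hears several PAM transmitters is one example, and an economic index driven by ordinal attributes is another. Such data lie on a finite constellation whose geometry encodes the mixing vectors. A real record rarely contains the whole constellation, because some combinations of levels are unlikely and others are excluded by dependence among the components. It is therefore useful to know how much of the constellation may be absent when nothing is known about which part is absent.

### 1.1. Relation to prior work

Diamantaras, Papadimitriou and Goulianas [1] posed this task as a matrix factorization problem and singled out the range $n<L\le M^n$, where $L$ is the number of distinct observations. Their main result, [1, Theorem 2], gives sufficient conditions for a decomposition at the endpoint $L=M^n$. They read the basis off the most frequent pairwise differences and then attach an integer signature to each point.

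Behr and Munk [2], extending [3], characterize identifiability for general alphabets when there is no unknown offset. Their explicit criterion needs less separation than [1] and may succeed with few points. However, it requires $n$ prescribed source vectors to occur, so one missing point can defeat it. For binary components and a basis of full column rank, uniqueness conditions and algorithms were given by Slawski, Hein and Lutsik [4] and by Kueng and Tropp [5].

In combinatorics, Melo and Winter [6, Theorem 3.1] proved that a linear map sends either all or at most three quarters of the vertices of a binary cube to cube vertices. In view of [5, 6], the binary full-rank case of our threshold should be regarded as known. Aaronson and Nguyen [7] described, up to low-rank terms and some exceptional rows and columns, the matrices that preserve an inverse-polynomial fraction of the binary cube.

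In this paper we find the exact threshold in $L$ for every $M$ and every observation dimension, including a single sensor, under the condition used in [1]. That condition allows integer relations among the basis vectors, so two decompositions are not a priori related by an affine map, and the arguments of [6, 7] do not apply directly. We replace the frequency test of [1] by a covering test that recognizes each basis vector on its own.

## 2. PROBLEM FORMULATION

Fix $M\ge2$, $n\ge2$ and $m\ge1$. Let $\mathcal A_M=\{0,\dots,M-1\}$ and $\mathcal Q=\mathcal A_M^n$. A *decomposition* of $\mathbf X\in\mathbb R^{m\times K}$ is a triple $(\mathbf C,\mathbf b,\mathbf S)$ with

$$\mathbf x(k)=\mathbf C\mathbf s(k)+\mathbf b,\qquad \mathbf s(k)\in\mathcal Q,\quad k=1,\dots,K. \tag{1}$$

We call $\mathbf C=[\mathbf c_1,\dots,\mathbf c_n]$ the *basis* and $\mathcal P=\mathbf C\mathcal Q+\mathbf b$ the *constellation*. The set of distinct columns of $\mathbf X$ is $\mathcal U$, and $L=|\mathcal U|$.

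The basis is *separated* if

$$\Delta=\min\{\|\mathbf C\mathbf z\|:\ \mathbf z\in\mathbb Z^n,\ 0<\|\mathbf z\|_\infty\le 2M-2\}>0. \tag{2}$$

Equivalently, $\mathbf C$ is injective on $\mathcal Q-\mathcal Q$. This is condition (6) of [1]. It holds for almost every $\mathbf C$, even when $m=1$.

Three operations preserve (1), after adjusting $\mathbf b$:

- permuting the components;
- *reversing* a component, $\mathbf c_i\to-\mathbf c_i$ and $s_i\to M-1-s_i$;
- *shifting* a component by a constant, if its values stay in $\mathcal A_M$.

Decompositions related by these operations are *equivalent*. A component that attains both $0$ and $M-1$ cannot be shifted. In particular, no shift is possible when $L>(M-1)M^{n-1}$.

**Problem.** Given $M$ and $n$, find the values of $L$ that guarantee uniqueness up to equivalence, and compute the decomposition for those values.

The answer involves

$$\tau=\lceil M/2\rceil,\qquad L^*=\lceil 3M^2/4\rceil M^{n-2}=\tau M^{n-1}+(M-\tau)^2M^{n-2}. \tag{3}$$

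Note that $\frac34M^n\le L^*\le\frac79M^n$. Operation counts refer to exact arithmetic, comparisons and integer parts.

## 3. ANALYSIS

**Definition 1.** *A progression with step $\mathbf v$ is a set $\{\mathbf w+t\mathbf v:t\in\mathcal A_M\}$. We call $t$ the position of the point $\mathbf w+t\mathbf v$.*

We use three counting facts.

**(F1)** A vector $\mathbf d\in\mathcal Q-\mathcal Q$ is the difference of exactly $N(\mathbf d)=\prod_i(M-|d_i|)$ ordered pairs in $\mathcal Q$, as observed in [1].

**(F2)** For $h\in\{1,\tau\}$, a $k$-element subset of $\mathcal A_M$ contains at least $k-\tau$ pairs $\{t,t+h\}$. Indeed, $\mathcal A_M$ contains $M-\tau$ disjoint such pairs, and each of the $M-k$ absent elements destroys at most one.

**(F3)** A finite subset $\Gamma$ of a Euclidean space that is not contained in a line satisfies $|\Gamma+\Gamma|\ge3|\Gamma|-3$. This follows from Freiman's lemma [8, Lemma 5.13].

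**Theorem 1 (Covering test).** *Let $\mathbf C$ be separated and $0\le\eta<\Delta/6$. Suppose that more than $L^*$ points of $\mathcal P$ lie within distance $\eta$ of a union of $M^{n-1}$ progressions with a common step $\mathbf v$. Then $\mathbf v$ is within $2\eta/\tau$ of one of $\pm\mathbf c_1,\dots,\pm\mathbf c_n$.*

PROOF. Assign the source vector $\mathbf s$ of each of these points to one progression and one position $t(\mathbf s)$ that approximates $\mathbf C\mathbf s+\mathbf b$ within $\eta$. This splits the source vectors into $M^{n-1}$ disjoint, possibly empty, *groups*. Since $2\eta<\Delta$, the members of a group have distinct positions.

If $\mathbf s,\mathbf s'$ belong to one group and $t(\mathbf s')-t(\mathbf s)=h$, then $\|\mathbf C(\mathbf s'-\mathbf s)-h\mathbf v\|\le2\eta$. Since $4\eta<\Delta$, all pairs with the same $h$, in all groups, have the same difference $\mathbf s'-\mathbf s$. Call it $\mathbf d(h)$, so that

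$$\|\mathbf C\mathbf d(h)-h\mathbf v\|\le2\eta. \tag{4}$$

By (F2) and (3), each of $h=1$ and $h=\tau$ is realized by more than $(M-\tau)^2M^{n-2}$ pairs. Thus $\mathbf d(1)$ and $\mathbf d(\tau)$ are defined and nonzero, and

$$N(\mathbf d(\tau))>(M-\tau)^2M^{n-2}. \tag{5}$$

It suffices to prove

$$\mathbf d(\tau)=\tau\,\mathbf d(1). \tag{6}$$

Indeed, $\|\mathbf d(\tau)\|_\infty\le M-1<2\tau$, so (6) forces the entries of $\mathbf d(1)$ into $\{0,\pm1\}$. If $w$ of them are nonzero, then $N(\mathbf d(\tau))=(M-\tau)^wM^{n-w}$, and (5) gives $w=1$. Hence $\mathbf d(\tau)=\pm\tau\mathbf e_i$ for a coordinate vector $\mathbf e_i$, and (4) finishes the proof.

Consider a group with $k$ members, position set $A$ and graph $\Gamma=\{(t(\mathbf s),\mathbf s)\}$. Call it *straight* if $\Gamma$ lies on a line. On a straight group $\mathbf s$ is an affine function of $t$, so by (F2) one straight group with $k>\tau$ implies (6).

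Within a group, equal differences of positions give equal differences of source vectors, and the same follows for sums. Hence $|\Gamma+\Gamma|=|A+A|$. By (F3), a group that is not straight satisfies

$$3k-3\le|A+A|\le2M-1. \tag{7}$$

*Case $M\ne5$.* The largest group has $k>\lceil3M^2/4\rceil/M>\tau$. For $M=2$ it has two members and is straight. For $M=3,4,6,7$ we have $k\ge3,4,5,6$ respectively, which violates (7). For $M\ge8$ we have $3k-3>9M/4-3\ge2M-1$, which again violates (7). So this group is straight.

*Case $M=5$.* Put $\mathbf p=\mathbf d(1)$ and $\mathbf q=\mathbf d(3)$, and suppose that $\mathbf z=\mathbf q-3\mathbf p\ne\mathbf 0$. Then no group with $k\ge4$ is straight. By (7), such a group has $k=4$ and $A+A=\{0,\dots,8\}$, which forces $A=\{0,1,3,4\}$. Since $L^*=3\cdot5^{n-1}+4\cdot5^{n-2}$, the grid $\mathcal Q$ contains more than $4\cdot5^{n-2}$ disjoint sets

$$\{\mathbf s,\ \mathbf s+\mathbf p,\ \mathbf s+\mathbf q,\ \mathbf s+\mathbf p+\mathbf q\}. \tag{8}$$

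In particular $|p_j|+|q_j|\le4$ for every $j$, and $\mathbf d(2)=\mathbf q-\mathbf p$.

As $\mathbf z=\mathbf d(2)-2\mathbf d(1)$, (4) gives $\|\mathbf C\mathbf z\|\le6\eta<\Delta$. By (2), $|z_i|\ge9$ for some $i$, and therefore $|p_i|\ge3$. Moreover, $\mathbf z$ is not a multiple of $\mathbf e_i$, because $\|\mathbf c_i\|\ge\Delta$. Two possibilities remain.

- $|p_i|+|q_i|=4$. Choose $j\ne i$ with $(p_j,q_j)\ne(0,0)$. In (8) there is one choice for $s_i$ and there are at most four for $s_j$.
- $|p_i|=3$ and $q_i=0$. Choose $j\ne i$ with $q_j\ne0$. Let $B=\{1,3\}$, $\{1,2\}$ or $\{0\}$ according as $|q_j|$ is odd, $2$ or $4$. Then $B$ meets every pair of levels at distance $|q_j|$. In (8), one of the two pairs differing by $\mathbf q$ has $i$-th coordinate $0$ or $1$. So each set (8) meets $\{\mathbf y\in\mathcal Q:y_i\le1,\ y_j\in B\}$, which has at most $4\cdot5^{n-2}$ points.

In both cases there are at most $4\cdot5^{n-2}$ disjoint sets (8). This contradiction proves (6). ■

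The test compares a separated basis with a competitor on which no condition is imposed.

**Corollary 1 (Uniqueness and noise).** *Let $\mathbf C$ be separated and $0\le(8n+4)\varepsilon<\Delta$. Suppose that for all $k$*

$$\|\mathbf x(k)-\mathbf C\mathbf s(k)-\mathbf b\|\le\varepsilon,\qquad\|\mathbf x(k)-\mathbf C'\mathbf s'(k)-\mathbf b'\|\le\varepsilon,$$

*where $\mathbf s(k),\mathbf s'(k)\in\mathcal Q$ and the $\mathbf s(k)$ take more than $L^*$ values. Then, after permuting and reversing the primed components, $\|\mathbf c_i'-\mathbf c_i\|\le4\varepsilon/\tau$ for all $i$, and $\mathbf s'(k)-\mathbf s(k)$ does not depend on $k$.*

PROOF. For each $j$, the primed constellation is a union of $M^{n-1}$ progressions with step $\mathbf c'_j$. Apply Theorem 1 with $\eta=2\varepsilon$. After reversals, each $\mathbf c_j'$ is within $4\varepsilon/\tau$ of some $\mathbf c_i$.

Suppose that two columns, say $\mathbf c_1'$ and $\mathbf c_2'$, are this close to the same $\mathbf c_i$. Whenever $\mathbf s'(k)-\mathbf s'(l)$ is a multiple of $\mathbf e_1-\mathbf e_2$, we have

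$$\|\mathbf C(\mathbf s(k)-\mathbf s(l))\|\le4\varepsilon+(M-1)\,8\varepsilon/\tau\le20\varepsilon<\Delta,$$

so $\mathbf s(k)=\mathbf s(l)$. Thus $\mathbf s$ is determined by $(s_1'+s_2',s_3',\dots,s_n')$ and takes at most $(2M-1)M^{n-2}\le L^*$ values, a contradiction. We may therefore match $\mathbf c_i'$ with $\mathbf c_i$ for every $i$.

Finally, let $\mathbf z=(\mathbf s(k)-\mathbf s(l))-(\mathbf s'(k)-\mathbf s'(l))$. Then $\|\mathbf z\|_\infty\le2M-2$ and

$$\|\mathbf C\mathbf z\|\le4\varepsilon+n(M-1)\,4\varepsilon/\tau\le(8n+4)\varepsilon<\Delta.$$

Hence $\mathbf z=\mathbf 0$. ■

We can now state the main result. Let $\mathcal V$ be the set of vectors $\mathbf v$ such that $\mathcal U$ can be covered by $M^{n-1}$ progressions with step $\mathbf v$.

**Theorem 2 (Case $L>L^*$).** *Let $\mathbf X$ have $L>L^*$ distinct columns, and fix $\mathbf x_0\in\mathcal U$. Then $\mathbf X$ has a decomposition with a separated basis if and only if the following hold:*

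- *(a) $\mathcal V=\{\pm\mathbf c_1,\dots,\pm\mathbf c_n\}$, where $\mathbf C=[\mathbf c_1,\dots,\mathbf c_n]$ is separated;*
- *(b) every $\mathbf x\in\mathcal U$ equals $\mathbf x_0+\mathbf C\mathbf z(\mathbf x)$ for some $\mathbf z(\mathbf x)\in\mathcal Q-\mathcal Q$;*
- *(c) $\max_{\mathbf x}z_i(\mathbf x)-\min_{\mathbf x}z_i(\mathbf x)\le M-1$ for every $i$.*

*In that case, with $\mu_i=\min_{\mathbf x}z_i(\mathbf x)$, a decomposition is given by*

$$\mathbf s(k)=\mathbf z(\mathbf x(k))-\boldsymbol\mu,\qquad\mathbf b=\mathbf x_0+\mathbf C\boldsymbol\mu, \tag{9}$$

*and every decomposition of $\mathbf X$, separated or not, is equivalent to it. The conditions can be decided, and (9) computed, in $O(mK\log K+mL^2\log L)$ operations.*

PROOF. If (a)–(c) hold, then (9) satisfies (1).

Conversely, let $(\mathbf C,\mathbf b,\mathbf S)$ be a decomposition with a separated basis. Its constellation is a union of $M^{n-1}$ progressions with step $\pm\mathbf c_i$, and Theorem 1 with $\eta=0$ excludes every other step. This gives (a). Each choice of order and signs in (a) is the basis of an equivalent decomposition. For that decomposition, the difference of the source vectors of $\mathbf x$ and $\mathbf x_0$ solves (b). It is the only solution by separation, and it satisfies (c). Uniqueness is Corollary 1 with $\varepsilon=0$.

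We turn to the operation count. The set $\mathcal U$ is found by sorting, and the input is rejected if $L>M^n$. By (F2) and (3), each $\mathbf v\in\mathcal V$ is nonzero and occurs more than $(M-\tau)^2M^{n-2}\ge M^n/9$ times among the differences of $\mathcal U$. Sorting these differences therefore leaves at most $9L$ candidates.

For a candidate $\mathbf v$, choose $j$ with $v_j\ne0$. Give each $\mathbf x\in\mathcal U$ the index $h=\lfloor x_j/v_j\rfloor$ and the class label $\mathbf x-h\mathbf v$. A progression is a run of $M$ consecutive indices in one class. Starting each new run at the lowest uncovered index gives a minimum cover, so one test costs $O(mL\log L)$.

Finally, sort the table of the $(2M-1)^n\le M^{2n}<2L^2$ vectors $\mathbf C\mathbf z$ with $\mathbf z\in\mathcal Q-\mathcal Q$. Separation means that the table has no repetition, and the vectors $\mathbf z(\mathbf x)$ are found by lookup. ■

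**Algorithm 1 (Component extraction by covering)**

1. *Form $\mathcal U$, assumed to have more than $L^*$ points. Reject if $L>M^n$.*
2. *List the differences that occur more than $(M-\tau)^2M^{n-2}$ times.*
3. *Keep those for which the greedy cover uses at most $M^{n-1}$ progressions.*
4. *Reject unless exactly $n$ opposite pairs remain. Take one vector from each pair to form $\mathbf C$.*
5. *Use the table of the vectors $\mathbf C\mathbf z$ to check separation, (b) and (c). Reject if a check fails, and otherwise return (9).*

The use of frequent differences in Step 2 and the normalization of signatures in (9) come from [1]. Step 3 is what allows points to be missing. We show next that $L^*$ cannot be lowered. Put

$$\kappa=\frac{6M^2}{\pi(M^2-1)}.$$

**Proposition 1 (Sharpness).** *Let $\mathbf C$ be any separated basis and $1\le r\le n-1$. Some $\delta_rM^n$ points of $\mathcal P$ have a second decomposition whose basis contains none of $\pm\mathbf c_2,\dots,\pm\mathbf c_{r+1}$. Here $\delta_1M^n=L^*$, and $\delta_r\sim\sqrt{\kappa/r}$ as $r\to\infty$ with $M$ fixed.*

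PROOF. Let $a=\lceil r(M-1)/2\rceil$, and keep the $\mathbf s\in\mathcal Q$ for which $s_1'=s_1+\dots+s_{r+1}-a$ lies in $\mathcal A_M$. Then

$$\mathbf C\mathbf s=a\mathbf c_1+s_1'\mathbf c_1+\sum_{j=2}^{r+1}s_j(\mathbf c_j-\mathbf c_1)+\sum_{j>r+1}s_j\mathbf c_j.$$

By (2), the new basis contains none of $\pm\mathbf c_2,\dots,\pm\mathbf c_{r+1}$. For $r=1$, the number of admissible pairs $(s_1,s_2)$ is $\sum_{t\in\mathcal A_M}(M-|t-a|)=\lceil3M^2/4\rceil$. In general, $\delta_r$ is the probability that a sum of $r+1$ independent uniform levels takes one of $M$ central values. Each level has variance $(M^2-1)/12$, so the local central limit theorem gives the asymptotics. ■

Separation cannot be relaxed to injectivity of $\mathbf C$ on $\mathcal Q$. The basis $[1,M,\dots,M^{n-1}]$ is injective on $\mathcal Q$, yet adding $1$ to its last entry preserves $M^n-M+1$ constellation points. This exceeds $L^*$ for $n\ge3$.

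The covering test also corrects errors, and an outlier costs the same as a missing point.

**Corollary 2 (Outliers).** *Let $\mathbf C$ be separated. Suppose that $\mathcal U$ consists of $L_1$ points of $\mathcal P$ and $L_2$ arbitrary other points, with $L_1-L_2>L^*$. From $\mathcal U$, $M$ and $n$, one can compute $\mathbf C$ and the source vectors of all $L_1$ uncorrupted points, up to equivalence, in a number of operations polynomial in $m$ and $L$.*

PROOF. Let $g(\mathbf v)$ be the largest number of points of $\mathcal U$ covered by $M^{n-1}$ progressions with step $\mathbf v$. Then $g(\pm\mathbf c_i)\ge L_1$, whereas Theorem 1 gives $g(\mathbf v)\le L^*+L_2<L_1$ for every other $\mathbf v$. By (F2), the $\pm\mathbf c_i$ are differences of $\mathcal U$, so they are the $2n$ nonzero differences with the highest scores.

To compute $g(\mathbf v)$, place the classes from the proof of Theorem 2 on one integer line, more than $M$ apart. Let $F(p,j)$ be the largest number of the first $p$ points covered by $j$ runs. Then

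$$F(p,j)=\max\{F(p-1,j),\ F(p',j-1)+p-p'\},$$

where $p'$ counts the points at least $M$ to the left of the $p$-th, and $F(0,j)=F(p,0)=0$.

With $\mathbf C$ known, choose $\mathbf b'\in\mathcal U-\mathbf C\mathcal Q$ to maximize $|\mathcal U\cap(\mathbf C\mathcal Q+\mathbf b')|$. The maximum is at least $L_1$, so $\mathbf C\mathcal Q+\mathbf b'$ contains more than $L^*$ points of $\mathcal P$. Hence $\mathbf b'=\mathbf b+\mathbf C\mathbf w$ with $\mathbf w\in\mathcal Q-\mathcal Q$ and $N(\mathbf w)>\frac34M^n$, which implies $\|\mathbf w\|_\infty<M/4$.

An uncorrupted point satisfies $\mathbf x-\mathbf b'=\mathbf C(\mathbf s-\mathbf w)$. The vector $\mathbf s-\mathbf w$ lies in $\{-\lfloor M/4\rfloor,\dots,M-1+\lfloor M/4\rfloor\}^n$, on which $\mathbf C$ is injective by (2). A table lookup recovers it. ■

The threshold $L^*$ concerns the worst choice of missing points. For uniformly random sources, the same result shows that $K=O(n^2\log M)$ samples give uniqueness with high probability.

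**Corollary 3 (Random sources).** *Let $\mathbf C$ be separated, $K>n$, and let the $\mathbf s(k)$ be independent and uniform on $\mathcal Q$. The probability that $\mathbf X$ has two inequivalent decompositions is at most $\binom K{n+1}M^{n(n+1)}(7/9)^{K-n-1}$.*

PROOF. We use a standard sample compression argument. Call $(\mathbf C',\mathbf b')$ *false* if $\mathbf C'$ is not $\mathbf C$ up to order and signs. By separation, a decomposition that is not false is equivalent to the true one. By Corollary 1, a false constellation contains at most $\frac79M^n$ points of $\mathcal P$.

For each set $I$ of $n+1$ indices and each choice of labels $\mathbf t_k\in\mathcal Q$, $k\in I$, fix a false pair with $\mathbf C'\mathbf t_k+\mathbf b'=\mathbf x(k)$ on $I$, if one exists. Make this choice using only the samples in $I$. Its constellation contains all the other samples with probability at most $(7/9)^{K-n-1}$.

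Given a false decomposition, choose $I$ so that its source vectors on $I$ affinely span all its source vectors. The pair fixed for these labels agrees with that decomposition on the affine span, so its constellation contains every sample. A union bound completes the proof. ■

Below $L^*$ uniqueness can fail, but for almost every basis it fails gradually. We need an inequality of Littlewood–Offord type.

**Lemma 1.** *Let $t_1,\dots,t_k$, $k\ge2$, be independent and uniform on $\mathcal A_M$, and let $\alpha_1,\dots,\alpha_k$ be nonzero reals. Then $\sum_j\alpha_jt_j$ lies in a given $M$-element set with probability at most $\min\{7/9,\sqrt{\kappa/k}\}$.*

PROOF. By reflecting variables, assume that all $\alpha_j>0$. Fix $t_3,\dots,t_k$. In the product order, $\mathcal A_M^2$ splits into hook-shaped chains of sizes $1,3,\dots,2M-1$, and each chain contains at most $M$ solutions. This leaves at most $\tau^2+M(M-\tau)=\lceil3M^2/4\rceil$ solutions and proves the bound $7/9$. It also settles $k=2$, since $7/9<\sqrt{\kappa/2}$.

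Let $k\ge3$. Each level set of the sum is an antichain in $\mathcal A_M^k$. By [9], no antichain is larger than the largest level set of $t_1+\dots+t_k$. By [10], that level set has probability less than $\sqrt{6/(\pi(M^2-1)k)}$. Multiplying by $M$ gives the claim. ■

**Theorem 3 (Arbitrary $L$).** *Let $\mathbf X$ satisfy (1), where $\mathbf c_1,\dots,\mathbf c_n$ are linearly independent over the rationals, and let $L=\delta M^n$. Given any other decomposition $(\mathbf C',\mathbf b',\mathbf S')$, let $r$ count the indices $i$ for which neither $\mathbf c_i$ nor $-\mathbf c_i$ is a column of $\mathbf C'$. Then*

$$r\le\kappa(\delta^{-2}+1)+7\ln(1/\delta). \tag{10}$$

*For every $M$, the coefficient $\kappa$ of $\delta^{-2}$ is optimal among bounds independent of $n$.*

PROOF. Optimality follows from Proposition 1.

Extend $\mathbf c_1,\dots,\mathbf c_n$ to a basis of the rational span of the $\mathbf c_i$, the $\mathbf c_j'$ and $\mathbf b'-\mathbf b$. Let $\mathbf D=[\mathbf d_1,\dots,\mathbf d_n]$ and $\mathbf a$ be the coordinates of $\mathbf C'$ and $\mathbf b'-\mathbf b$ in this basis. Choose one vector $\mathbf s'(k)$ for each distinct observation. This gives a set $T\subseteq\mathcal Q$ of size $\delta M^n$ which

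$$\mathbf y(\mathbf t)=\mathbf D\mathbf t+\mathbf a$$

maps injectively into $\mathcal Q\times\{\mathbf 0\}$. If $\mathbf d_j=\mathbf 0$, we may set $t_j=0$ throughout $T$.

We first select rows greedily, a device also used in [7, Lemma 4.8]. Start with $H=\emptyset$. While some row of $\mathbf D$ has at least two nonzero entries in columns outside $H$, add those columns to $H$. Let the numbers added be $k_1,\dots,k_p$, and put $\rho_i=\max\{81/49,\ k_i/\kappa\}$.

Expose a uniform $\mathbf t\in\mathcal Q$ in the order of these blocks. On $T$, each selected coordinate of $\mathbf y$ lies in $\mathcal A_M$, so Lemma 1 gives $\delta\le\prod_i\rho_i^{-1/2}$.

We also have $\sum_i\rho_i\le1+\prod_i\rho_i$. This is immediate for $p\le2$. The induction step follows from $(\Pi-1)(\rho-1)\ge1$ for $\Pi\ge(81/49)^2$ and $\rho\ge81/49$. Consequently

$$|H|\le\kappa\sum_i\rho_i\le\kappa(\delta^{-2}+1). \tag{11}$$

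The columns outside $H$ have pairwise disjoint supports. Call such a column *thin* if it is zero, has an entry outside $\{0,\pm1\}$, or has a nonzero entry beyond row $n$. Call it *wide* if it is not thin and has at least two nonzero entries. Let there be $u_1$ thin and $u_2$ wide columns. The remaining columns outside $H$ are $\pm\mathbf e_i$ for distinct $i\le n$, and for them $\mathbf c_j'=\pm\mathbf c_i$. Hence

$$r\le|H|+u_1+u_2. \tag{12}$$

Split $T$ into *fibers* by fixing the coordinates in $H$. On a fiber, for $j\notin H$, the coordinates of $\mathbf y$ in the support of $\mathbf d_j$ depend only on $t_j$.

If column $j$ is thin, then $t_j$ takes at most $\tau\le2M/3$ values on a fiber. Indeed, a zero column or a nonzero entry beyond row $n$ leaves one value. A noninteger entry forbids consecutive values of $t_j$. An integer entry of modulus at least $2$ makes the corresponding levels of $\mathbf y$ distinct and nonconsecutive.

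If column $j$ is wide, choose two rows in its support and project onto them. For $\mathbf y\in\mathcal Q$, let $M\lambda_j(\mathbf y)$ be the number of points of $\mathcal A_M^2$ on the diagonal through the projection of $\mathbf y$, in the direction of the projection of $\mathbf d_j$. On a fiber, $\lambda_j(\mathbf y(\mathbf t))$ is constant and $t_j$ takes at most $M\lambda_j$ values.

Put $\lambda=\prod_{j\text{ wide}}\lambda_j$. A fiber has at most $(2/3)^{u_1}\lambda M^{n-|H|}$ points, so

$$\sum_{\mathbf t\in T}\lambda(\mathbf y(\mathbf t))^{-1}\le(2/3)^{u_1}M^n.$$

The diagonals have lengths $1,\dots,M,\dots,1$, so the mean of $\lambda_j$ over $\mathcal Q$ is $(2M^2+1)/(3M^2)\le3/4$. The chosen pairs of rows are disjoint and $\mathbf y$ is injective on $T$. Therefore

$$\sum_{\mathbf t\in T}\lambda(\mathbf y(\mathbf t))\le(3/4)^{u_2}M^n.$$

The Cauchy–Schwarz inequality gives $\delta^2\le(3/4)^{u_1+u_2}$, whence $u_1+u_2\le7\ln(1/\delta)$. Together with (11) and (12), this proves (10). ■

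## 4. NUMERICAL EXAMPLE

The following example can be checked by hand. Take $m=1$, $n=M=3$, $\mathbf C=[1\ \ 5\ \ 25]$ and $b=0$. The basis is separated, the constellation has $27$ points, and $L^*=21$. Deleting $6,11,36,51,56$ leaves the $22$ points

$$\mathcal U=\{0,1,2,5,7,10,12,25,26,27,30,31,32,35,37,50,52,55,57,60,61,62\}.$$

The differences $5$ and $25$ occur $13$ times each. The true basis value $1$ occurs $8$ times, while the spurious value $30$ occurs $10$ times. Ranking by frequency therefore gives a wrong basis.

The covering test gives the right one. Nine progressions with step $1$ cover $\mathcal U$, whereas step $30$ needs twelve, because $\mathcal U$ meets twelve residue classes modulo $30$. Algorithm 1 keeps $\pm1,\pm5,\pm25$. With positive signs, the source vectors are the base-5 digits of the observations.

If we delete $0,12,25,37,50,62$ instead, exactly $L^*$ points remain. They are also generated by $\mathbf C'=[1\ \ 4\ \ 25]$ and $b'=1$, as in Proposition 1.

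## 5. CONCLUSIONS

For a separated basis, the number of distinct observations guarantees a unique decomposition, up to equivalence, exactly when it exceeds $\lceil3M^2/4\rceil M^{n-2}$. In this range a covering test decides existence, computes the factors, and trades missing points for outliers one for one. Below the threshold, and for rationally independent basis vectors, the largest number of vectors that a second decomposition can replace is asymptotic to $\kappa\delta^{-2}$ as $\delta\to0$, for large enough $n$. Our statements on noise, on random samples and on smaller $L$ concern identifiability only, and we have not given efficient algorithms for those settings.
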